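# Revenue Consistent Combinatorial Auction Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In the combinatorial diffusion auction framework of Li, Li, Cao and Zhao, a distributor resells a bundle as one item, and the resale is cancelled if its revenue misses a floor. The local auction must be *revenue consistent*, which means that it stays truthful whatever the floor is. We ask whether such an auction can usefully split the bundle. We assume that bidders who invite nobody are never paid, and we measure welfare against the best allocation among the seller's neighbors.

With $n$ bidders and $m$ items, the best deterministic welfare ratio is exactly $\min\{n,m\}$, which selling the whole bundle attains. For general valuations and sufficiently many items, every universally truthful and consistent randomized auction has an instance where all $n$ bidders can be served, but it almost never raises much more than one bidder's value. Its welfare ratio is $\Omega(\sqrt n/\log n)$. In contrast, we give a randomized mechanism with ratio $O(d\log^2 m)$ when each bidder needs at most $d$ items, and $O(\sqrt m\log m)$ in general. It is not computationally efficient.

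## 1 Introduction

A diffusion auction lets the participants of a sale invite their neighbors. Li, Li, Cao and Zhao [1] approach the combinatorial version through resale. Each distributor receives a bundle and auctions it, as a single item, to the bidders who depend on her invitation. The result stands only if its revenue reaches a floor computed from the bids of a non-trading set. To keep cancellation from creating incentives to lie, they introduce revenue consistency.

Selling a bundle whole wastes value when different bidders want different parts. However, the obvious ways of splitting it fail. Take two second price auctions, additive bidders with values $(5,0)$ and $(1,3)$, and a floor of $3$. Truthful bids raise $1$, so the resale is cancelled. If the first bidder bids $2.5$ on the second item, she still loses it, but the resale stands and she gains $4$.

This paper asks whether *any* revenue consistent auction can split the bundle to advantage. As in [1], the local auction is not told the floor. We allow rewards for diffusion, but no payments to bidders who invite nobody. A randomized mechanism must have the required properties for every outcome of its coins. Our contributions are as follows.

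- **Deterministic mechanisms.** When all bidders are neighbors of the seller, a finite welfare ratio forces the mechanism to serve at most one bidder at generic profiles. The optimal ratio is therefore $\min\{n,m\}$, even for additive or unit-demand bidders (Theorem 1).
- **Randomized mechanisms with general valuations.** When $m$ is sufficiently large in terms of $n$, revenue can be held to essentially a $1/n$ fraction of the optimal welfare, with $n$ nearly equal bidders. The welfare ratio is $\Omega(\sqrt n/\log n)$ (Theorem 2).
- **Randomized mechanisms with small demands.** The underwritten ticket mechanism has ratio $O(d\log^2m)$ when bidders need at most $d$ items (Theorem 3). Dividing the items and bidders into separate bundle auctions in advance loses $\Omega(\sqrt m)$ already for $d=1$.

## 2 Related Work

### 2.1 Combinatorial Auction

Revenue consistency is the property that Fiat et al. [3] call *cancellability*. They study bidders with one private value and build a cancellable auction from sampling and cost sharing [6]. Lemma 1 is a multi-parameter form of their observation that the revenue of such an auction cannot depend on a winning bid. Ha and Hartline [7] develop profit extraction for further single-parameter settings.

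For combinatorial bidders, the closest result is the global reserve auction of Blumrosen and Dobzinski [4]. Given a target $\rho$, this truthful and individually rational auction either makes no trade or raises *at least* $\rho$. It trades whenever the optimal welfare exceeds $H_n\rho$, where $H_n$ is the harmonic number. It therefore handles a single floor announced in advance. Dobzinski and Ovadia [5] extend it to other costs and bound its overcharging in special cases. We show that raising *exactly* $\rho$ changes the necessary factor to $n$ for general valuations and unrestricted $m$, while $O(\log^2m)$ suffices with constant probability for unit demand.

Exact budget balance can be obtained by handing the receipts to an excluded agent [9]. Nath and Sandholm [8] prove that deterministic mechanisms on unrestricted quasi-linear domains need such an agent. Auction domains are not unrestricted in their sense. Ron [11] proves a $\min\{n,m\}$ bound under a different requirement, obvious strategy-proofness. The outer structure of our mechanism, which mixes a second price auction with prices learned from a sample, follows [3, 10].

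### 2.2 Diffusion Auction

Li et al. [2] introduced the information diffusion mechanism (IDM) for one item, and [14] characterizes truthful single-item diffusion auctions. Later mechanisms treat multiple units [12] and heterogeneous items [1, 13]. We know of no earlier welfare bounds for revenue consistent auctions of heterogeneous items. We take the concept from [1], but our proofs do not use its theorems.

## 3 The Model

A seller $s$, who plays the role of the distributor, has a set $M$ of $m\ge2$ items. The bidders form a set $N$ of size $n\ge2$. Bidder $i$ has type $\theta_i=(v_i,r_i)$, where $r_i$ is her neighbor set and $v_i$ is a monotone valuation with $v_i(\emptyset)=0$. She reports a valuation and invites a subset of $r_i$. Only bidders reached by invitations from the seller's neighbors $r_s$ take part. The network is a *star* if $r_s=N$ and there are no edges between bidders.

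A mechanism assigns disjoint bundles $\pi_i$ and payments $p_i$. The utility of $i$ is $v_i(\pi_i)-p_i$, and the revenue is $\mathcal R=\sum_i p_i$. Bidder $i$ is *served* if $v_i(\pi_i)>0$. We use three standard properties.

- *Incentive compatibility* (IC): reporting the true type is a dominant strategy.
- *Individual rationality* (IR): reporting the true valuation gives nonnegative utility.
- *Weak budget balance* (WBB): $\mathcal R\ge0$ at every profile.

For an item $o$, let $e_o(S)=\mathbf 1[o\in S]$. A *domain* is a set of valuations that contains every $e_o$, is closed under nonnegative scaling, and is closed under either sums or pointwise maxima. Examples are the additive valuations, all monotone valuations, and the *$d$-demand* valuations, which satisfy $v(S)=\max\{v(S'):S'\subseteq S,\ |S'|\le d\}$. Unit demand is the case $d=1$.

**Definition 1 (Revenue Consistency).** A mechanism is *revenue consistent* if the following holds for every floor $\rho>0$, every bidder, and all reports of the others. If her truthful report gives $\mathcal R<\rho$, then so does every misreport that gives her positive utility.

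We read the definition of [1] for every floor, because the floor comes from bids outside the local auction. For an IC and IR mechanism, it says that cancelling all outcomes with $\mathcal R<\rho$ preserves IC. Under WBB, it says that a misreport with positive utility never increases revenue.

**Definition 2 (Subsidy-Freeness).** A mechanism is *subsidy-free* if $p_i\ge0$ whenever $i$ invites no other bidder.

Rewards to non-winners for their invitations, as in IDM, remain allowed.

**Definition 3 (Admissibility).** A deterministic mechanism is *admissible* if it is IC, IR, WBB, subsidy-free and revenue consistent. A randomized mechanism is admissible if it is a distribution over admissible deterministic mechanisms. All mechanisms are measurable in the reports and coins.

**Definition 4 (Welfare Ratio).** Let $\mathrm{OPT}(A)$ be the largest welfare of an allocation to the bidders in $A$. A mechanism has *welfare ratio* at most $\alpha\ge1$ if its expected welfare is at least $\mathrm{OPT}(r_s)/\alpha$ at every truthful profile.

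Our lower bounds use only stars, so they also hold against the optimum of the whole network.

**Definition 5 (Exact Extractor).** An *exact extractor* with target $\rho>0$ is an IC and IR mechanism with nonnegative payments that either raises exactly $\rho$, or allocates and charges nothing. A randomized exact extractor is a distribution over these.

An exact extractor is admissible. Indeed, if a misreport gives positive utility, then so does the truth, and both raise $\rho$.

## 4 Limits of Revenue Consistent Resale

The lower bounds in this section are proved on a star. There all payments are nonnegative. Hence a bidder with a positive payment or positive utility is served, and an unserved bidder pays zero.

### 4.1 Revenue Invariance

Fix a deterministic admissible mechanism on some domain. A *move* is a change of one bidder's valuation such that her truthful utility is positive both before and after. By IC, a bidder with positive utility can move to any $v_i'$ with $v_i'(\pi_i)>p_i$.

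**Lemma 1.** *A move does not change the revenue.*

*Proof.* Fix the other bidders, and let $U$ be the set of valuations that give bidder $i$ positive utility. Suppose that $v$ gives utility $c>0$ and $\|v-v'\|_\infty<c/3$. Type $v'$ gains more than $2c/3$ by reporting $v$, and hence also by reporting truthfully. So type $v$ gains more than $c/3$ by reporting $v'$. Revenue consistency applies in both directions, and the two revenues are equal. Thus revenue is locally constant on $U$.

Let $\oplus$ be the sum or maximum under which the domain is closed. For $v,v'\in U$, the path $v\oplus tv'$ with $0\le t\le1$ dominates $v$, so it stays in $U$. It joins $v$ to $v\oplus v'$, and a symmetric path joins $v'$ to the same point. Hence $U$ is connected. ∎

**Lemma 2.** *Let $\mathcal C$ be a countable subset of the domain. For almost every $\lambda\in(0,\infty)^n$, every served bidder has positive utility at every profile $(\lambda_1w_1,\dots,\lambda_nw_n)$ with $w\in\mathcal C^n$.*

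*Proof.* Fix $w$, $i$ and $\lambda_{-i}$. If $i$ is served with zero utility at $\lambda_i$, then IC gives her positive utility at every larger multiplier. So at most one $\lambda_i$ is bad. Apply Fubini's theorem and take a countable union. ∎

### 4.2 Deterministic Mechanisms

**Theorem 1.** *On any domain, let a deterministic admissible mechanism have a finite welfare ratio. For every star profile $w$ and almost every $\lambda\in(0,\infty)^n$, it serves at most one bidder at $(\lambda_1w_1,\dots,\lambda_nw_n)$. The optimal deterministic welfare ratio is $\min\{n,m\}$, and IDM on the whole bundle attains it.*

*Proof.* Let the ratio be $\alpha$. We first show:

> $(*)$ If $j$ has positive utility at a profile with revenue $R$, then for every item $o$ and every $c>R$ she can move to $ce_o$, and she then receives $o$.

For large $H$, the welfare guarantee forces the report $He_o$ to receive $o$, at a price of at most $H$. So type $2He_o$ has positive utility and receives $o$. By Lemma 1 it pays at most $R$. Type $ce_o$ can imitate it, which proves $(*)$.

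Apply Lemma 2 to the valuations $w_i$ and all integer multiples of the $e_o$. Suppose that two bidders are served at $v=(\lambda_iw_i)_i$, and let $R$ be the revenue.

**Case 1: $R>0$.** One of them, say $i$, pays $p_i<R$. Choose $o\in\pi_i$ and an integer $H$ with
$$H\lambda_i>\alpha\Big(R+1+\sum_l v_l(M)\Big).$$
Move $i$ to $H\lambda_ie_o$. By IC she pays at most $p_i$. The revenue is still $R$, so another bidder $j$ pays a positive amount. By Lemma 2, $j$ has positive utility. By $(*)$, she can move to $(R+1)e_o$ and take $o$. The welfare is then at most $R+1+\sum_lv_l(M)$, while the optimum is at least $H\lambda_i$. This contradicts the ratio.

**Case 2: $R=0$.** Let $g\ge2$ bidders have nonzero valuations, and let $\mu$ be the least of their values for $M$. Fix an item $o$ and positive numbers with $c_1<\mu/\alpha$ and $c_{t+1}<c_t/\alpha$. We convert these bidders one at a time, moving the $t$-th to $c_te_o$.

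While an unconverted bidder remains, the optimum is at least $\mu$, and the converted bidders contribute at most $c_1$. So some unconverted bidder is served. She pays zero, and $(*)$ lets us convert her. After the last move the welfare is $c_g$ and the optimum is $c_1>\alpha c_g$, again a contradiction.

For the lower bound on the ratio, let $\min\{n,m\}$ bidders want distinct single items, let the others have zero valuations, and take generic values close to $1$.

IDM is IC, IR and WBB, and its winner values the good at least as much as any neighbor of the seller [2]. This gives ratio $\min\{n,m\}$. It pays only bidders who have invited someone. Its revenue consistency is stated in [1], and we include an argument. Let $c$ be the first bidder, possibly $i$ herself, who lies on every path from $s$ to $i$. If a report gives $i$ positive utility, she lies on the critical sequence of the highest bidder. The payments then telescope to the highest bid reachable without $c$. Neither $c$ nor that bid depends on $i$'s report. ∎

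### 4.3 Randomized Mechanisms

The previous proof uses the welfare guarantee at every profile, which a single outcome of the coins need not satisfy. We now bound revenue without any welfare assumption. A bidder is *single-minded* with value $\lambda$ for $X$ if her valuation is $\lambda\mathbf 1[X\subseteq S]$.

**Proposition 1.** *For every $n\ge2$ and $\eta\in(0,1]$, there are a finite set $M_1$ and random disjoint nonempty bundles $X_1,\dots,X_n\subseteq M_1$ with the following property. Let $M_0$ be any further finite set of items, and fix subsets $X_i^0\subseteq M_0$. Fix a deterministic admissible mechanism for all monotone valuations on $M_0\cup M_1$. For almost every $\lambda\in(0,1]^n$, if each bidder $i$ of the star is single-minded with value $\lambda_i$ for $X_i^0\cup X_i$, then*
$$\Pr[\mathcal R\ge1+\eta]\le\eta.$$

A revenue above every single value needs two payers. We will use moves to create a small dispute between two of them. The dispute either makes a new pair of bidders incompatible, or lets us lower some value by much more than the dispute added. Neither can happen indefinitely.

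**The instance.** Set
$$K=\frac{16n^2}{\eta},\qquad \varepsilon_0=\frac{\eta}{4n^3},\qquad \kappa=\varepsilon_0K^{-2^n},\qquad T=\Big\lceil\frac\eta\kappa\Big\rceil,\qquad \gamma_1=\frac{\eta}{\lceil n/\kappa\rceil}.$$
For $t=1,\dots,T$, put $\beta_t=\gamma_t/(2^{n+1}n^2)$. Choose a triangle-free graph $\Gamma_t$ on $\{1,\dots,q_t\}$ in which every set of at least $\beta_tq_t$ vertices contains an edge. Such a graph exists for every $\beta_t>0$ by Erdős [15]. Then put $\gamma_{t+1}=\beta_t/(3n^2q_t^{n^2})$.

The set $M_1$ consists of $T$ *layers*. Layer $t$ has one *block* for each pair of bidders $i<j$. The block has an item $(x,y)$ for each ordered pair of distinct vertices of $\Gamma_t$. The *share* of $i$ with label $x$ is $\{(x,y):y\ne x\}$, and the share of $j$ with label $y$ is $\{(x,y):x\ne y\}$. These two shares are disjoint exactly when their labels agree.

Give each block $b$ an independent uniform label $z_b$. The bundle $X_i$ is the union of $i$'s shares with these labels.

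Fix $\lambda$ satisfying Lemma 2 for all rational-valued monotone valuations, and suppose that the conclusion fails. Revenue is at most $n$ on the instance. So for some $\rho\ge1+\eta$, it lies in $[\rho,\rho+\kappa]$ with probability at least $\gamma_1$. Fix this $\rho$.

**Definition 6 (State).** A *state at time $t$* is a list of nonnegative monotone functions $f_1,\dots,f_n$, where $f_i$ takes values in $\lambda_i\mathbb Q$ and depends only on $M_0$ and the layers before $t$. Given labels for layers $t,\dots,T$, the *plain valuation* of $i$ equals $f_i(S)$ if $S$ contains all her labelled shares in those layers, and zero otherwise.

The state is *good* if the plain profile has revenue in $[\rho,\rho+\kappa]$ for at least a $\gamma_t$ fraction of the labellings. Write $a_i=\max f_i$. Bidders $i$ and $j$ *clash* if no disjoint $S,S'$ have $f_i(S)>0$ and $f_j(S')>0$.

The functions $\lambda_i\mathbf 1[X_i^0\subseteq S]$ form a good state at time $1$.

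**Lemma 3.** *Suppose that a good state at time $t\le T$ has all $a_i\le1+\eta/2$. Then there are $\varepsilon\in[\kappa,\varepsilon_0]$ and a good state at time $t+1$ in which every clash persists and each $a_i$ has grown by at most $2\varepsilon$. Moreover, either there is a new clash, or some $a_l$ has fallen by at least $(K-2)\varepsilon/n$.*

*Proof.* **Choosing the scale.** As $\varepsilon$ ranges over $\varepsilon_0K^{-h}$ for $h=0,\dots,2^n$, the intervals $(\rho+\varepsilon,\rho+K\varepsilon]$ are disjoint. The $a_i$ have at most $2^n$ subset sums, so one interval contains none. For that $\varepsilon$ and every $W\subseteq N$,
$$\sum_{l\in W}a_l>\rho+\varepsilon\quad\Longrightarrow\quad\sum_{l\in W}a_l>\rho+K\varepsilon.\tag{1}$$
For each $l$, fix $\delta_l,c_l\in\lambda_l\mathbb Q$ with
$$\varepsilon\le\delta_l\le2\varepsilon,\qquad a_l-\frac{(K-1)\varepsilon}{n}<c_l<a_l-\frac{(K-2)\varepsilon}{n}.$$

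**Opening the valuations.** Call a block of layer $t$ *live* if its two bidders do not clash. In a live block of $i<j$ with label $x$, the *favorites* of $i$ are the neighbors of $x$ in $\Gamma_t$ larger than $x$. The favorites of $j$ are the smaller neighbors.

The *open valuation* of bidder $l$ differs from her plain valuation in two ways. In each of her live blocks, a share with a favorite label may replace the labelled share. Further, a bundle of positive value gains one bonus $\delta_l$ if it contains a favorite share in at least one live block. This valuation is monotone, dominates the plain one, and takes values in $\lambda_l\mathbb Q$.

Take a labelling whose plain profile has revenue in $[\rho,\rho+\kappa]$. While some served bidder is plain, make her open. By Lemma 2 each change is a move, so the revenue is preserved. At the end all served bidders belong to the set $O$ of open bidders. Every value is at most $1+\eta/2+2\varepsilon_0<\rho$, so at least two bidders $i<j$ are served. Their block $b$ in layer $t$ is live.

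Some choice of $(O,i,j)$ occurs for at least a $2\beta_t$ fraction of all labellings. Fix it. For at least a $\beta_t$ fraction of the settings of the labels other than $z_b$, it occurs for at least $\beta_tq_t$ values of $z_b$. Fix such a setting. Two of these values, $x<x'$, are adjacent in $\Gamma_t$.

Let $v$ and $v'$ be the final profiles for $x$ and $x'$. They differ only in the valuations of $i$ and $j$.

Say that a served open bidder *holds a favorite* in one of her live blocks if her bundle contains a favorite share there. Such a bidder can *insist*: she sets to zero the value of every bundle lacking a favorite share in that block. This is a move. If the valuations of both bidders of the block use the same label there, insisting creates a new clash, since no label is then acceptable to both.

**Case 1: Someone holds a favorite at $v$ or $v'$.** Let her insist. We obtain a new clash.

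In the remaining cases, let $v^*$ be the profile in which $i$ has $v_i$, bidder $j$ has $v'_j$, and the others are unchanged. At $v'$, bidder $i$ has positive utility, holds the share labelled $x'$, and gets no bonus. Under $v_i$ that share is a favorite. Since $v^*_{-i}=v'_{-i}$, IC gives her utility greater than $\delta_i$ at $v^*$. Comparing with $v$ in the same way, $j$ has utility greater than $\delta_j$ at $v^*$. In particular, $v^*$ arises from $v'$ by a move, and its revenue lies in $[\rho,\rho+\kappa]$.

**Case 2: Someone holds a favorite at $v^*$ in a block other than $b$.** Let her insist. Again we obtain a new clash.

**Case 3: Otherwise.** Both $i$ and $j$ are served at $v^*$, so all shares that they hold in $b$ have one common label. This label is $x$ or a neighbor of $x$, and it is also $x'$ or a neighbor of $x'$. Since $\Gamma_t$ has no triangle, it is $x$ or $x'$. Hence one of the two bidders gets no bonus.

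By the utility bounds above, $p_i<a_i$ and $p_j<a_j$, and the bidder without a bonus pays more than $\varepsilon$ below her bound. Every other served bidder $l$ has no bonus and pays at most $a_l$. For the set $W$ of served bidders, we get
$$\sum_{l\in W}a_l>\mathcal R+\varepsilon\ge\rho+\varepsilon.$$
By (1) and $\mathcal R\le\rho+\varepsilon$, we have $\sum_{l\in W}(a_l-p_l)>(K-1)\varepsilon$. So some $l\in W$ pays less than $c_l$. She has positive utility by Lemma 2. Replacing her valuation by $\min\{v_l^*,c_l\}$ is therefore a move, and her largest value becomes at most $c_l$.

**Passing to the next state.** In all cases we reach a profile with revenue in $[\rho,\rho+\kappa]$. It is the plain profile of a state at time $t+1$, and this state has the required values and clashes. Old clashes persist because a bundle of positive new value to $l$ has positive value under $f_l$.

The construction succeeds for at least a $\beta_t$ fraction of the labellings of the later layers. The new state is determined by the labels of layer $t$, the vertex $x'$, the choice among $v,v',v^*$, and the last move. There are at most $3n^2q_t^{n^2}$ possibilities. One of them occurs for at least a $\gamma_{t+1}$ fraction of the labellings, so it is good. ∎

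*Proof of Proposition 1.* Apply Lemma 3 repeatedly, and consider any initial sequence of applications. At most $n^2/2$ of them create a clash. Their scales $\varepsilon$ sum to at most $\eta/(8n)$, and together they add at most $1$ to $\sum_i a_i$. Every other application lowers this sum by at least
$$\Big(\frac{K-2}{n}-2n\Big)\varepsilon\ge\frac{13n}{\eta}\,\varepsilon.$$
The sum starts at no more than $n$ and stays nonnegative. So all the scales together add up to at most
$$\frac{\eta}{8n}+\frac{(n+1)\eta}{13n}<\frac\eta4.$$
Thus $a_i\le1+\eta/2$ always holds, and the lemma applies $T$ times. But $T$ scales add up to at least $T\kappa\ge\eta$, a contradiction. ∎

**Theorem 2.** *Let $n\ge2$ and $\eta\in(0,1)$, and let $m$ be sufficiently large in terms of $n$ and $\eta$. Every randomized admissible mechanism for all monotone valuations satisfies the following.*

1. *On some star profile, the $n$ bidders are single-minded with disjoint bundles and values in $[1-\eta,1]$, and $\Pr[\mathcal R\ge1+\eta]\le\eta$.*
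2. *Its welfare ratio is $\Omega(\sqrt n/\log n)$.*

*Proof.* For the first part, use Proposition 1 with $X_i^0=\emptyset$ and $\lambda$ uniform on $[1-\eta,1]^n$. Average over the coins, and then fix a profile that is no better than average.

For the second part, assume $h=\lfloor\sqrt n\rfloor\ge2$. Use Proposition 1 with parameter $1/(n+1)$. Divide the bidders into $h$ groups of size at least $h$. Give each group one extra item, and let $X_i^0$ consist of the item of $i$'s group. At most $h$ bidders can be served.

Draw the $\lambda_i$ independently from the truncated equal-revenue distribution, with density proportional to $x^{-2}$ on $[1/h,1]$. Since $\mathcal R\le n$, Proposition 1 gives $\mathbb E[\mathcal R]\le2$.

Fix the coins, the bundles and $\lambda_{-i}$. By IC, bidder $i$ faces a threshold price $P_i\in[0,\infty]$. If $P_i<1$ and $y=\max\{P_i,1/h\}$, then
$$\mathbb E[\lambda_i\mid\lambda_i>y]=\frac{y\ln(1/y)}{1-y}\le(1+\ln h)\Big(P_i+\frac1h\Big).$$
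Summing over served bidders, the expected welfare is at most $(1+\ln h)(\mathbb E[\mathcal R]+1)\le3(1+\ln h)$.

Each value exceeds $1/2$ with probability $1/(h-1)$. So each group contains such a value with probability at least $1-1/e$, and the expected optimum exceeds $0.3h$. The ratio is at least $h/(10(1+\ln h))$. ∎

On the profile in the first part, a second price auction for the whole bundle already raises at least $1-\eta$. Rescaling the values also gives a tight statement about exact extraction.

**Corollary 1.** *Fix $\alpha<n$ and $\delta>0$. For monotone valuations and sufficiently many items, no randomized exact extractor with target $\rho$ sells with probability at least $\delta$ on every star with $\mathrm{OPT}(N)\ge\alpha\rho$. For $\alpha=n$, posting the price $\rho$ for $M$ always sells.*

## 5 Underwritten Ticket Mechanism

We now let bidders choose their own bundles. Selling $k$ tickets at a fixed price, each good for one small bundle, almost works. The difficulty is that one buyer's choice may leave later bidders with nothing they want, which changes the revenue.

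We repair this with *underwriters*, who buy the unsold tickets. Their bundles must be found from their own reports, although they must not be able to choose among bundles. The idea is to attach a different random panel of shoppers to each possible assignment to the underwriters. When a shortage occurs, the shoppers' reports alone identify the assignment.

### 5.1 Ticket Process

Fix a bidder set $A$, positive integers $d$ and $k$, and a price $P>0$. Invitations are ignored. All orders and tie-breaking rules are fixed in advance.

A bundle is *small* if it has at most $d$ items. Bidder $i$ *accepts* $S$ if $v_i(S)>P$. Let $\nu_P(A)$ be the largest number of bidders in $A$ who accept pairwise disjoint small bundles.

A *plan* is a list $x=(x_1,\dots,x_k)$ of disjoint nonempty small bundles. Write $x_0$ for the set of remaining items. There are at most $m^{dk}$ plans.

Independently, each bidder becomes a *shopper* with probability $1/2$, and otherwise joins a uniformly random one of the underwriter groups $U_0,\dots,U_k$. For each plan $x$, the *panel* $F_x$ contains each shopper independently with probability $1/2$.

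The *retail sale* of $x$ approaches the members of $F_x$ in order. Each buys her most valuable small bundle among the unsold items of $x_0$, at price $P$, if she accepts it. The sale stops after $k$ purchases or at the end of the panel. The *shortage* $\sigma(x)$ is $k$ minus the number of purchases.

**Definition 7 (Selected Plan).** Let $x$ be a plan.

- It is *backed* if, for each $g=0,\dots,k$, some member of $U_g$ accepts $x_g$.
- It is *guarded* if $\nu_P(F_y\setminus F_x)\ge3dk$ for every plan $y\ne x$.
- Group $g\ge1$ *endorses* it if $x_g$ is the first small bundle that is disjoint from $x_1,\dots,x_{g-1}$ and accepted by a member of $U_g$. Otherwise group $g$ *dissents*. The plan is *unanimous* if none of the groups $1,\dots,k$ dissents.

The plan is *selected* if it is backed, it is guarded, and either it is unanimous or $\sigma(x)>0$.

**Lemma 4.** *If $x$ is guarded, then $\sigma(y)=0$ for all $y\ne x$. At most one plan is selected.*

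*Proof.* In the retail sale of $y$, at most $2dk$ items are ever reserved or sold. So at least $dk\ge k$ of the $3dk$ disjoint bundles given by the guard remain available throughout. If the sale ended with a shortage, all their owners would have been approached and would have bought, a contradiction.

Two distinct selected plans would therefore both have zero shortage, so both would be unanimous. But unanimity determines $x_1,\dots,x_k$ in turn. ∎

> **Ticket Process**
>
> **Input:** $A$, $d$, $k$, $P$ and the reported valuations.
>
> 1. Draw the groups and panels. If no plan is selected, sell nothing. Otherwise let $x$ be the selected plan.
> 2. If $x$ is unanimous, carry out its retail sale.
> 3. Call group $g\ge1$ if $g\le\sigma(x)$ or some group other than $g$ dissents.
> 4. Call group $0$ if exactly one group dissents and its index exceeds $\sigma(x)$.
> 5. In each called group $g$, the first member who accepts $x_g$ buys it at price $P$.
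>
> **Output:** The allocation and payments.

**Proposition 2.** *For all monotone valuations and every draw, the ticket process is an exact extractor with target $kP$.*

*Proof.* Suppose that $x$ is selected. With no dissent, $k-\sigma(x)$ shoppers buy inside $x_0$, and groups $1,\dots,\sigma(x)$ are called. With a single dissenting group $g>\sigma(x)$, exactly the groups in $\{0,\dots,k\}\setminus\{g\}$ are called. In every other case, groups $1,\dots,k$ are called. So exactly $k$ disjoint bundles are sold. IR is immediate, and it remains to check IC.

**Case 1: $i$ is a shopper.** She can buy only if there is a unanimous plan $x$, it is selected, and $i\in F_x$. Unanimity and backing depend only on underwriters. The guard of $x$ depends only on shoppers outside $F_x$. So she cannot affect whether she is approached, or which items are then available. Truthful reporting makes her best choice.

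**Case 2: $i\in U_g$.** A group is called only if the selected plan has a positive shortage. By Lemma 4, at most one guarded plan has a positive shortage, and it is determined by the shoppers. If there is none, $i$ gets nothing under any report.

If there is such a plan $x$, Lemma 4 shows that no other plan is guarded. Then $x$ is selected exactly when it is backed. The condition for calling $g$ does not involve the reports of $U_g$. Hence $i$ buys exactly when that condition holds, the other groups back $x$, no earlier member of $U_g$ accepts $x_g$, and she accepts it. This is a posted price for a bundle that she cannot influence. ∎

**Proposition 3.** *Let $\tau=\lceil512\,d\ln(2m)\rceil$. If $\nu_P(A)\ge\tau k$, the ticket process sells with probability at least $0.95$.*

*Proof.* Fix $t=\tau k$ bidders with disjoint accepted small bundles, and call them *marked*. Since $t\le m$, there are at least two plans.

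For $x\ne y$, the number of marked bidders in $F_y\setminus F_x$ is binomial with parameters $t$ and $1/8$. By the Chernoff bound, it is below $t/16$ with probability at most $e^{-t/64}\le(2m)^{-8dk}$. Take a union bound over pairs of plans. Except with probability $(2m)^{-6}$, every plan is guarded and at least $t/16$ marked bidders are shoppers.

Separately, reveal $U_1,\dots,U_k,U_0$ in this order while building the unanimous plan. Consider a step at which the construction has not failed and at least $t/16$ marked bidders lie outside the revealed groups. At most $dk\le t/32$ of their bundles meet the bundles chosen so far. Each of the others joins the next group independently with probability at least $1/(4k)$.

If one joins, the next bundle $x_g$ exists. At the last step, monotonicity shows instead that $x_0$ is accepted. So such a step fails with probability at most $e^{-t/(128k)}\le(2m)^{-4}$.

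A backed, guarded and unanimous plan therefore exists except with probability $(2m)^{-6}+(k+1)(2m)^{-4}<0.05$. ∎

### 5.2 Extraction Process

Next we use a non-trading sample to choose the number of tickets.

> **Extraction Process**
>
> **Input:** $A$, $d$, a target $\rho>0$ and the reported valuations.
>
> 1. With probability $1/2$, sell $M$ at price $\rho$ to the first bidder with $v_i(M)>\rho$, if there is one, and stop.
> 2. Otherwise put each bidder in a non-trading set $B$ independently with probability $1/2$.
> 3. Find the least $k\in\{1,\dots,m\}$ with $\nu_{\rho/k}(B)\ge4\tau k$. If there is none, sell nothing.
> 4. Run the ticket process on $A\setminus B$ with $k$ tickets and price $\rho/k$.
>
> **Output:** The allocation and payments.

Let $\alpha_d=16\tau(1+H_m)$ for $d$-demand valuations, and $\alpha_d=16\tau(1+H_m)+m/d$ for arbitrary monotone valuations.

**Proposition 4.** *The extraction process is a randomized exact extractor with target $\rho$. If $\mathrm{OPT}(A)>\alpha_d\rho$, it sells with probability at least $0.45$.*

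*Proof.* Members of $B$ always get zero, so the first claim follows from Proposition 2. If some $v_i(M)>\rho$, step 1 proves the second claim. Assume that all values are at most $\rho$.

In an optimal allocation, bundles that are not small contribute at most $\rho m/d$. For $d$-demand valuations we may take all bundles to be small. List the values of the small bundles as $w_1\ge w_2\ge\cdots$, padded with zeros. If $w_{16\tau k}\le\rho/k$ for all $k\le m$, their sum is at most $16\tau\rho(1+H_m)$, which is too small. Hence some $k$ has $\nu_{\rho/k}(A)\ge16\tau k$.

For each $k$ with $\nu_{\rho/k}(A)\ge4\tau k$, fix a set of bidders attaining $\nu_{\rho/k}(A)$. By the Chernoff bound, both $B$ and $A\setminus B$ contain at least a quarter of each such set, except with probability $2me^{-\tau/4}<0.05$.

In that event step 3 finds some $k$. This $k$ has $\nu_{\rho/k}(A)\ge4\tau k$, and therefore $\nu_{\rho/k}(A\setminus B)\ge\tau k$. By Proposition 3, the sale has probability at least $\frac12(0.95)^2>0.45$. ∎

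### 5.3 Underwritten Ticket Mechanism

The complete mechanism chooses its own target and is not told the floor.

> **Underwritten Ticket Mechanism (UTM)**
>
> **Input:** $d$ and the reported valuations of $r_s$.
>
> 1. With probability $1/2$, sell $M$ by a second price auction among $r_s$, and stop.
> 2. Otherwise split $r_s$ into a non-trading set $B_0$ and a set $A$ by independent fair coins.
> 3. Let $\rho=\mathrm{OPT}(B_0)/(5\alpha_d)$. If $\rho>0$, run the extraction process on $A$. Otherwise sell nothing.
>
> **Output:** The allocation and payments.

**Theorem 3.** *UTM is admissible for all monotone valuations. Its welfare ratio is $O(d\log^2m)$ for $d$-demand valuations. With $d=\lceil\sqrt m/\ln(2m)\rceil$, its ratio is $O(\sqrt m\log m)$ for all monotone valuations. If no neighbor of the seller values $M$ above $\mathrm{OPT}(r_s)/100$, its revenue is at least $\mathrm{OPT}(r_s)/(20\alpha_d)$ with probability at least $1/5$.*

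*Proof.* Fix the coins. The second price auction is admissible. In the other branch, bidders outside $A$ always get zero, and those in $A$ face an exact extractor whose target they cannot affect. So UTM is admissible.

Write $V=\mathrm{OPT}(r_s)$, and assume $V>0$. If some neighbor values $M$ above $V/100$, step 1 gives expected welfare at least $V/200$.

Otherwise fix an optimal allocation. The contribution of $B_0$ to it has mean $V/2$ and variance at most $V^2/400$. By Chebyshev's inequality, both $\mathrm{OPT}(B_0)$ and $\mathrm{OPT}(A)$ are at least $V/4$ with probability at least $0.96$. In that event,
$$\rho\ge\frac{V}{20\alpha_d}\qquad\text{and}\qquad\alpha_d\rho\le\frac V5<\mathrm{OPT}(A).$$
By Proposition 4, such a revenue is raised with probability at least $0.5\cdot0.96\cdot0.45>1/5$. Welfare is at least revenue by IR, so the ratio is $O(\alpha_d)$. ∎

UTM can also reach beyond the seller's neighbors through non-trading bidders, as the graph exploration of [1] does. For an integer $h\ge2$, make each bidder a non-trading relay with probability $1-1/h$. Run UTM on the other bidders who are reachable through relays alone. Relays get zero, and no trader affects the trader set, so admissibility is preserved. A bidder within distance $h$ becomes a trader with probability at least $\frac1h(1-\frac1h)^{h-1}\ge\frac1{eh}$. The ratio against the optimum of all such bidders is therefore $O(h\alpha_d)$.

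Letting bidders choose their bundles is what gives the improvement. Suppose instead that the items are divided in advance into bundles of sizes $m_g$, each offered whole to its own group of $n_g$ bidders. Let $n=m$, and let each bidder value one uniformly random item at $1$. The expected optimum is at least $(1-1/e)m$. By the Cauchy–Schwarz inequality, the expected welfare is at most
$$\sum_g\min\{1,n_gm_g/m\}\le\sum_g\sqrt{n_gm_g/m}\le\sqrt m.$$

Finally, both lower bounds need subsidy-freeness. The following observation combines the excluded agent of [9] with known auctions.

**Proposition 5.** *On stars, if one non-winner may be paid, there is a universally IC, IR, WBB and revenue consistent mechanism with welfare ratio at most $n/(n-1)$. For each $\rho>0$, there is also one that raises exactly $\rho$ with probability at least $1/2$ whenever $\mathrm{OPT}(N)>2H_n\rho$.*

*Proof.* Exclude a uniformly random bidder. For the first claim, run the Vickrey–Clarke–Groves (VCG) auction on the others and pay her the receipts. Revenue is always zero, and the expected welfare is at least $(1-1/n)\mathrm{OPT}(N)$.

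For the second, run the global reserve auction of [4] on the others and pay her any excess over $\rho$. She cannot affect revenue, and any other bidder has positive utility only when revenue is $\rho$. Excluding anyone but the largest contributor to an optimal allocation leaves at least half the optimum. ∎

Table 1 compares the local auctions.

| Local auction | Valuations | Randomized | Subsidy-free | Revenue consistent | Welfare ratio |
|---|---|---|---|---|---|
| VCG among neighbors | monotone | no | yes | no | $1$ |
| IDM on the whole bundle | monotone | no | yes | yes | $\min\{n,m\}$, optimal |
| VCG with a paid non-winner (stars) | monotone | yes | no | yes | $n/(n-1)$ |
| **UTM** | $d$-demand | yes | yes | yes | $O(d\log^2m)$ |
| **UTM** | monotone | yes | yes | yes | $O(\sqrt m\log m)$ |

*Table 1: Local auctions for a distributor's resale.*

## 6 Conclusion

We have studied when a subsidy-free local auction, truthful under every revenue floor, can gain by splitting its bundle. Among deterministic mechanisms, the single-item resale of [1] has the best possible welfare ratio. With general valuations and enough items, randomization cannot guarantee noticeably more revenue than one bidder's value, even when all bidders can be served. With bounded demands, underwriting gives a polylogarithmic welfare ratio. Paying one non-winner removes both lower bounds, which gives such payments a purpose beyond encouraging invitations.

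The randomized welfare bounds are not tight. For unrestricted $m$, the optimal ratio lies between $\Omega(\sqrt n/\log n)$ and $n$. The number of items in Theorem 2 is enormous, so that theorem gives no polynomial lower bound in $m$. UTM uses exponential time and randomness, and we do not know an efficient version.
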